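# Randomized Puiseux Propagation through the Eigenvalue Decomposition of Arbitrary Matrices in Nearly Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive push forward and pullback algorithms for the eigenvalue decomposition of an arbitrary $N\times N$ matrix function $A(t)$ that is given by $D$ Taylor coefficients. Repeated eigenvalues and Jordan blocks are allowed, so the results are Puiseux series. The push forward chooses a random $B(t)$ with the same $D$ coefficients. With high probability it returns all eigenvalues and eigenvectors of $B$ to any order $K>D$ in $\tilde O(N^\omega K)$ operations, where $\omega$ is an exponent of matrix multiplication. The model is exact complex arithmetic with an oracle for the roots of constant polynomials.

The output contains every term of the eigenvalue expansions that the given coefficients determine. For $K=O(D)$ the best earlier bound known to us is $\tilde O(N^3D)$, for the eigenvalues alone. The task is at least as hard as one product of matrix polynomials. The pullback at $B$, a block Schur form modulo $t^D$, and the orthogonal diagonalization modulo $t^D$ of any real symmetric $A(t)$ are obtained within the same bound.

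## 1 Introduction

Algorithmic differentiation (AD) obtains higher derivatives of a program by running it on truncated Taylor series. Walter and Lehmann [20] treat a matrix factorization as a single instruction of such a program and solve its defining equations modulo $t^D$. A product of two $N\times N$ matrices modulo $t^D$ costs $\tilde O(N^\omega D)$ operations. If $A(t)$ is symmetric and $A(0)$ has distinct eigenvalues, their lifting step reduces the eigenvalue decomposition to $O(\log D)$ such products. We show that, up to logarithmic factors and with randomization, this is the price of the eigenvalue decomposition of every matrix.

Three difficulties appear once the hypotheses are dropped.

- Eigenvalues may separate one at a time, at many different orders, and each separation seems to require a new pass over the matrix.
- Jordan blocks produce fractional powers of $t$, with different denominators for different eigenvalues.
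- The characteristic polynomial modulo $t^D$ does not hold enough information. About $ND$ of its Taylor coefficients can be needed.

Our algorithm recurses on the dimension and never follows the order in which eigenvalues separate. A random term $t^DW$ first moves the matrix away from all degenerate ones. We then reduce to Hessenberg form and solve the two diagonal halves. Their eigenvalues serve as interpolation nodes for the characteristic polynomial. The central estimate says that, at these nodes, values with $O(D)$ significant terms suffice, with a constant independent of $N$. Thus all matrix arithmetic takes place at order $O(K)$, and the high order $NK$ occurs only in scalar polynomials.

The results concern exact arithmetic. We make no claim about floating-point stability and report no implementation.

## 2 Related Work

Walter, Lehmann and Lamour [21] extend the push forward of [20] to symmetric matrices with repeated eigenvalues, using one block diagonalization for each level of separation. For nonsymmetric matrices, the existence of Puiseux expansions is classical [12]. Leading terms and recursive formulas are available under genericity conditions [1, 22]. The pullback formula for simple eigenvalues can be found in Giles [10].

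In computer algebra the problem is usually posed over the $p$-adic integers. Caruso, Roe and Vaccon [5] study the precision of characteristic polynomials and eigenvalues. Kulkarni and Vaccon [13] ask for a block Schur form at the input precision. They obtain it with a nearly cubic number of ring operations when the characteristic polynomial is square-free and split modulo $p$. They also point out the $N$-fold increase of precision that the characteristic polynomial can require. Corollary 2(b) treats the analogue of their problem over $\mathbb C[[t]]$, with no hypothesis on the matrix.

Villard [19] computes characteristic polynomials over any commutative ring in $O(N^\omega)$ ring operations for $\omega>2$. At order $ND$ this costs $\tilde O(N^{\omega+1}D)$. The method of Kaltofen and Villard [11] lowers the exponent of $N$ in this step below 3. Poteaux and Weimann [15] then find the Puiseux series in $\tilde O(N\delta)$ operations, where the valuation $\delta$ of the discriminant can be of order $N^2D$. This gives the bound $\tilde O(N^3D)$ quoted above.

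We borrow several ideas from numerical linear algebra.

- Random regularization of the spectrum is the basis of the floating-point algorithm of Banks, Garza-Vargas, Kulkarni and Srivastava [3]. See Colbrook [6] for deterministic regularization in that setting.
- Splitting by a rank-one change goes back to Cuppen [7] and, for Hessenberg matrices, to Dongarra and Sidani [8]. Interpolation at approximate roots is used by Bini and Robol [4].
- We evaluate determinants by Hyman's method [23], with scaling as in [2].
- Our Hessenberg reduction is a blocked form of the bulge chasing of Schwarz [17]. The use of fast matrix products in such reductions goes back to Schönhage [16].

The search for a center in Section 6 uses the halving of precision found in Neiger, Rosenkilde and Schost [14].

## 3 Mathematical Description

### 3.1 Notation for Puiseux Series

Let $\mathcal P=\bigcup_e\mathbb C((t^{1/e}))$. This field is algebraically closed. If $a\ne0$ has lowest exponent $r$, put $|a|=2^{-r}$, so that $|a+b|\le\max(|a|,|b|)$. The norm of a vector or matrix is the largest absolute value of an entry. We write $a\equiv b\pmod{t^r}$ for $|a-b|\le2^{-r}$, and $a\bmod t^r$ for the sum of the terms with exponent below $r$.

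An object is *integral* if its norm is at most 1. A matrix is *unimodular* if it and its inverse are integral. Multiplication by a unimodular matrix preserves norms. Every square matrix $M$ becomes diagonal after multiplication by unimodular matrices on both sides. The absolute values $\sigma_1\ge\dots\ge\sigma_n$ of the diagonal entries satisfy $\|\operatorname{adj}M\|=\sigma_1\cdots\sigma_{n-1}$. We put $\chi_M(x)=\det(x-M)$.

Let $\zeta_e=\exp(2\pi i/e)$. A *cycle of length $e$* is a scalar or vector series $u(s)$. It stands for the list of conjugates $u(\zeta_e^jt^{1/e})$, $0\le j<e$. Modulo $t^K$ it has $eK$ coefficients per entry. Eigenvalues and eigenvectors are stored as cycles of total length $N$, which takes $O(N^2K)$ numbers.

### 3.2 Cost Model

We count arithmetic operations and zero tests in $\mathbb C$. Roots of unity are available as constants. An oracle returns the roots of a polynomial in $\mathbb C[x]$; some such oracle is needed already at order zero. Two $n\times n$ matrices are multiplied in $O(n^\omega)$ operations, where $2\le\omega\le3$. The symbol $\tilde O$ hides powers of the logarithms of dimensions and orders. We use fast polynomial arithmetic as in [9].

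Random entries are independent and uniform in a finite set $S\subset\mathbb R$. A run that exceeds its time bound or divides by zero is stopped.

### 3.3 The Push Forward

**Theorem 1.** *Let $K>D\ge1$, let $A\in\mathbb C[[t]]^{N\times N}$, and put $B=(A\bmod t^D)+t^DW$ with $W\in S^{N\times N}$ random. There is an algorithm for which the following holds with probability at least $1-3N^2/|S|$, taken over $W$ and its own random choices.*

*The eigenvalues of $B$ are simple and at least $2^{-D}$ apart, and its spectral projectors have norm at most $2^D$. The algorithm returns all eigenvalues of $B$, and eigenvectors of norm one, modulo $t^K$. It uses $\tilde O(N^\omega K)$ operations and oracle calls whose degrees $m_i$ satisfy $\sum m_i^2=O(N^2)$.*

The matrix $B$ is one of the functions that have the given Taylor coefficients. Hence any term of an eigenvalue expansion that is common to all these functions is computed correctly. Explicitly, the theorem gives the following about $A$ itself.

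**Corollary 2.** *Each of the following is obtained from $A\bmod t^D$ with $\tilde O(N^\omega D)$ operations, oracle calls as above, and failure probability at most $4N^2/|S|$.*

*(a) The eigenvalues of $A$ modulo $t^{D/N}$. If $A$ is diagonalizable over $\mathcal P$ with spectral projectors of norm at most $2^\kappa$, where $\kappa<D$, they are correct modulo $t^{D-\kappa}$. If they are also simple and at least $2^{-\gamma}$ apart, where $\kappa+\gamma<D$, then eigenvectors of norm one are correct modulo $t^{D-\kappa-\gamma}$.*

*(b) A unimodular $U$ over $\mathbb C[[t]]$ such that $U^{-1}AU$ is congruent modulo $t^D$ to a block upper triangular matrix whose diagonal blocks have irreducible characteristic polynomials over $\mathbb C((t))$.*

*(c) If $A$ is real symmetric, with any multiplicities, real matrix polynomials $Q$ and $\Lambda$, with $\Lambda$ diagonal, such that $Q^TQ\equiv I$ and $Q^TAQ\equiv\Lambda\pmod{t^D}$. The entries of $\Lambda$ are the eigenvalues of $A$ modulo $t^D$.*

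### 3.4 The Pullback

Let $MV=V\Lambda$ with simple eigenvalues, and let $\circ$ be the Hadamard product. Normalize the variation of the eigenvectors by $I\circ(V^{-1}dV)=0$. Put $\Theta_{ij}=(\lambda_j-\lambda_i)^{-1}$ for $i\ne j$ and $\Theta_{ii}=0$. Then $d\Lambda=I\circ(V^{-1}dM\,V)$ and $dV=V\bigl(\Theta\circ(V^{-1}dM\,V)\bigr)$. Adjoints $\bar\Lambda$ (diagonal) and $\bar V$ therefore pull back to [10]

$$\bar M=V^{-T}\bigl(\bar\Lambda+\Theta\circ(V^T\bar V)\bigr)V^T.\tag{1}$$

**Theorem 3.** *Let $K>D\ge1$. Let $M\in\mathbb C[[t]]^{N\times N}$ have simple eigenvalues at least $2^{-D}$ apart and spectral projectors of norm at most $2^D$. Let the columns of $V$ have norm one. Suppose that $\Lambda$, $V$ and integral $\bar\Lambda$, $\bar V$ are given modulo $t^{K+3D}$ by matching cycles. Then $\bar M\bmod t^K$ can be computed deterministically in $\tilde O(N^\omega K)$ operations.*

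In particular, Theorem 3 applies to the matrix $B$ of Theorem 1.

## 4 Preliminaries for the General Eigenvalue Decomposition

Throughout, $\varepsilon=2^{-D}$.

**Lemma 4.** *Let $f,g\in\mathcal P[x]$ be monic of degree $n$. Suppose that $|f(z)|=|g(z)|$ whenever $z$ is at distance greater than $\rho>0$ from all roots of $f$. Then the roots of $f$ and $g$ can be paired at distance at most $\rho$. In particular, if $f,g$ are integral and $f\equiv g\pmod{t^{nr}}$, their roots agree modulo $t^r$.*

*Proof.* All roots of $g$ lie in the closed discs of radius $\rho$ around the roots of $f$. Any two of these discs are equal or disjoint. Suppose one of them, with center $\lambda$, contains $k$ roots of $f$ and $k'$ roots of $g$. For $R=|z-\lambda|$ slightly larger than $\rho$ we have $|f(z)|=cR^k$ and $|g(z)|=c'R^{k'}$ with constants $c,c'>0$. Hence $k=k'$.

For the last claim, let $z$ be at distance greater than $2^{-r}$ from the roots of $f$. If $z$ is integral, then $|f(z)|>2^{-nr}\ge|f(z)-g(z)|$. Otherwise $|f(z)|=|z|^n=|g(z)|$. ∎

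**Lemma 5.** *Let $M=\sum\lambda_iP_i$ be a spectral decomposition with $\|P_i\|\le2^\kappa$.*

*(a) We have $\|(z-M)^{-1}\|\le2^\kappa/\min_i|z-\lambda_i|$. The eigenvalues of $M+E$ and $M$ can be paired at distance at most $2^\kappa\|E\|$.*

*(b) If $|z-\lambda_i|\ge2^{-\gamma}$ for all $i\ne j$, then $\|x-P_jx\|\le2^{\kappa+\gamma}\|(z-M)x\|$.*

*Proof.* The resolvent is $\sum P_i/(z-\lambda_i)$. If $\|(z-M)^{-1}E\|<1$, then $|\chi_{M+E}(z)|=|\chi_M(z)|$, so Lemma 4 gives the pairing. For (b), write $x-P_jx=\sum_{i\ne j}P_i(z-M)x/(z-\lambda_i)$. ∎

**Lemma 6.** *Let $\mathcal L$ be the space of all $n\times n$ matrices or of the symmetric ones. Let $\Delta\ne0$ be a polynomial on $\mathcal L$. Let $A\in\mathcal L[[t]]$, and let $W\in\mathcal L$ have random coordinates. With probability at least $1-\deg\Delta/|S|$, we have $\Delta(A+t^DW+E)\ne0$ for all $E\in\mathcal L\otimes\mathcal P$ with $\|E\|<\varepsilon$.*

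*Proof.* As a polynomial in $w$, write $\Delta(A+t^Dw)=t^k(f(w)+t\,g(t,w))$. Here $f\ne0$ has constant coefficients and $g$ has coefficients in $\mathbb C[[t]]$. By the Schwartz–Zippel lemma, $f(W)\ne0$ with the stated probability. In that case $w=W+t^{-D}E$ is integral with constant term $W$, so the expression in parentheses has absolute value 1. ∎

We apply this to

$$\Delta_n(M)=\operatorname{disc}(\chi_M)\cdot\det(e_1,Me_1,\dots,M^{n-1}e_1),$$

a nonzero polynomial of degree $\frac32n(n-1)$. Call an integral matrix $M$ *$D$-regular* if $\Delta_n(M+E)\ne0$ for all $E$ over $\mathcal P$ with $\|E\|<\varepsilon$. This property survives the addition of such an $E$. It also survives conjugation by a unimodular $U$ with $Ue_1=e_1$.

**Lemma 7.** *Let $M$ be $D$-regular.*

*(a) Its eigenvalues are simple and at least $\varepsilon$ apart.*

*(b) Its spectral projectors have norm at most $1/\varepsilon$.*

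*(c) Every left eigenvector $y$ of norm one has $|y_1|\ge\varepsilon$.*

*(d) If $\|E\|\le\varepsilon$, then $|\chi_{M+E}(z)-\chi_M(z)|\le\|E\|\,\|\operatorname{adj}(z-M)\|$ for all $z$.*

*(e) If $M$ is upper Hessenberg, its subdiagonal entries have absolute value at least $\varepsilon$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. A vector of norm one is the first column of a unimodular matrix. By induction, $M$ is unimodularly similar to a triangular matrix. If two diagonal entries were closer than $\varepsilon$, we could make them equal. This proves (a).

For (b) we follow Wilkinson [24]. After a unimodular change of basis,
$$M=\begin{pmatrix}\lambda&b^T\\0&M'\end{pmatrix}.$$
Let $y=(y_1,y')$ be a left eigenvector for $\lambda$ of norm one. The projector has norm $1/|y_1|$. If $|y_1|<\varepsilon$, then $\|y'\|=1$, so there is an integral $w$ with $y'^Tw=1$. The identity $y_1b^T+y'^T(M'-\lambda)=0$ shows that $\lambda$ is an eigenvalue of $M'+y_1wb^T$. Thus a change of norm below $\varepsilon$ makes $\lambda$ a double eigenvalue, a contradiction.

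For (c), suppose $|y_1|<\varepsilon$ and put $u=y-y_1e_1$. Then $\|u\|=1$, and $r^T=u^T(M-\lambda)$ has norm below $\varepsilon$. Choose an integral $w$ with $u^Tw=1$. Then $u$ is a left eigenvector of $M-wr^T$ with $u^Te_1=0$. The determinant in $\Delta_n$ vanishes at this matrix, a contradiction.

For (d), note that $\sigma_{n-1}(z-M)\ge\varepsilon$. Otherwise a change of norm below $\varepsilon$ would give $z-M$ a kernel of dimension two. Bring $z-M$ to diagonal form and expand the perturbed determinant. A term with $k\ge1$ perturbation entries is at most $\|E\|^k\sigma_1\cdots\sigma_{n-k}\le\|E\|\sigma_1\cdots\sigma_{n-1}$.

For (e), setting a subdiagonal entry to zero makes the determinant in $\Delta_n$ vanish. ∎

**Lemma 8.** *Let $\nu_j$ and $w_j$, $1\le j\le n$, be given by matching cycles that are polynomials with $t$-exponents in $[0,L]$, where $L\ge1$. Then*
$$q(x)=\prod_j(x-\nu_j),\qquad \sum_jw_j\frac{q(x)}{x-\nu_j},\qquad q'(\nu_j)$$
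*can be computed exactly in $\tilde O(n^2L)$ operations.*

*Proof.* The first two expressions are invariant under conjugation, so they lie in $\mathbb C[t,x]$. All three have $t$-exponents at most $nL$. Put $m=nL+1$. Evaluate each cycle of length $e$ at all $em$-th roots of unity by a Fourier transform. For each $m$-th root of unity $\theta$, this gives the $n$ nodes and weights at $t=\theta$.

For each $\theta$, product trees and multipoint evaluation yield the specialized expressions in $\tilde O(n)$ operations. Inverse transforms of length $m$ recover the two polynomials. One inverse transform of length $em$ per cycle recovers $q'(\nu_j)$. ∎

## 5 Hessenberg Decomposition

In this section the working order is $L$, and $\eta=2^{-L}$.

We use the following form of Gaussian elimination. For an $m\times k$ matrix $Y$ over $\mathbb C[t]/(t^L)$ with $k\le m\le2k$, one can compute a unimodular $G$ and its inverse, with $GY$ upper triangular, in $\tilde O(k^\omega L)$ operations. This is recursive LU factorization with partial pivoting [18], with a pivot of largest absolute value. All multipliers are integral, and only unit triangular matrices are inverted. No order is lost.

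### 5.1 Reduction

**Algorithm 9** (Hessenberg reduction).

- Given: an $n\times n$ matrix $B$ over $\mathbb C[t]/(t^L)$.
- Compute: a unimodular $U$ with $Ue_1=e_1$, and an upper Hessenberg $H\equiv U^{-1}BU\pmod{t^L}$, in $\tilde O(n^\omega L)$ operations.

Let the block size $b$ run through the powers of two below $n$ in decreasing order. The last block may be smaller than the others. For each $b$, and for $p=3$ and then $p=2$, do the following.

- **Step 1.** For $i,j\ge1$ such that block row $r=j+ip$ exists, define operation $(j,i)$. Its column is $c=j$ if $i=1$, and $c=r-p-1$ otherwise. It finds $G$, acting on block rows $r-1$ and $r$, that triangularizes their entries in block column $c$. It then replaces the current matrix $M$ by $GMG^{-1}$.
- **Step 2.** Carry out these operations with the same result as in lexicographic order, using the recursive schedule described in the proof.

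*Proof.* A block Hessenberg matrix for block size $2b$ has lower block bandwidth at most 3 for block size $b$. So it suffices to show that the operations reduce the lower block bandwidth from $p$ to $p-1$.

Assume that the columns before $j$ already have bandwidth $p-1$. Operation $(j,1)$ annihilates block $(j+p,j)$. In each operation, both rows vanish to the left of column $c$, so mixing them creates no entry outside the band. Mixing columns $r-1$ and $r$ creates a single block outside the band, at $(r+p,r-1)$. The next operation annihilates it, until it leaves the matrix. This proves the bandwidth claim. No $G$ touches the first block, so $Ue_1=e_1$.

It remains to schedule the operations. Operation $(j,i)$ determines $G$ from the principal submatrix on the window of blocks $[r-p-1,r]$, and $G$ is the identity outside that window. Operations with disjoint windows therefore commute.

Put $u=i+2j$, so that $r=pu-(2p-1)j$. If $j<j'$ and $u>u'$, then $r-r'\ge3p-1\ge p+2$, and the windows are disjoint. Hence every order that extends the componentwise order on the pairs $(j,u)$ gives the same result.

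The windows of a $k\times k$ square of pairs $(j,u)$ lie in an interval of $O(k)$ blocks. The product of the corresponding matrices $G$ depends only on the principal submatrix on that interval. To compute it and its inverse, process the four quarters of the square in lexicographic order. For each quarter, recurse on a copy of its own principal submatrix, and then apply the returned product to the larger submatrix. The cost satisfies
$$T(k)\le4T(k/2)+\tilde O((kb)^\omega L),\qquad T(1)=\tilde O(b^\omega L).$$
One square of side $O(n/b)$ contains all operations. Since $\omega\ge2$, its cost is $\tilde O(n^\omega L)$. There are $O(\log n)$ values of $b$. ∎

### 5.2 Evaluation at Many Shifts

Let $J$ be the matrix with ones on the superdiagonal and zeros elsewhere.

**Lemma 10.** *Let $M$ be an upper triangular matrix over $\mathbb C[t]$ of size $k\le n$ and degree below $L$, with nonzero diagonal. Let integral scalars $z$ and vectors $b$ be given modulo $t^L$ as matching cycles of total length at most $n$. In $\tilde O(n^\omega L)$ operations one can find, for each cycle, a vector $y$ and a power $\alpha$ of $s=t^{1/e}$ such that $\max(\|y\|,|\alpha|)=1$ and*
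$$\bigl|((M+zJ)y-\alpha b)_i\bigr|\le\eta\max(|\alpha|,|y_i|,\dots,|y_k|)\quad\text{for all }i.$$

*Proof.* Store each entry of $y$ as a power of $s$ times a polynomial with at most $eL$ coefficients. Multiplication by a power of $s$ is then exact.

Let $k=1$ and $M=(\mu)$. If $|b|\le|\mu|$, take $\alpha=1$. Otherwise choose $\alpha$ with $|\alpha b|=|\mu|$. In both cases take $y=(\alpha b/\mu)\bmod t^L$.

For $k>1$, split $M+zJ$ into blocks $M_{11},M_{12},M_{22}$ of about half the size, and split $b$ into $b^{(1)},b^{(2)}$. Solve the lower system to obtain $(y^{(2)},\alpha_2)$. Solve the upper system with right side
$$b'=(\alpha_2b^{(1)}-M_{12}y^{(2)})\bmod t^L$$
to obtain $(y^{(1)},\alpha_1)$. Return $y=(y^{(1)},\alpha_1y^{(2)})$ and $\alpha=\alpha_1\alpha_2$.

We have $|\alpha_1|=\max(|\alpha|,\|\alpha_1y^{(2)}\|)$, which gives the normalization. The lower residuals are multiplied by $\alpha_1$. The upper residuals are those of the upper system plus a truncation error of at most $\eta|\alpha_1|$. Both obey the claimed bound.

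A vector over $\mathbb C[s]$ consists of $e$ vectors over $\mathbb C[t]$, and $z$ occurs in only one entry of $M_{12}$. So the products $M_{12}y^{(2)}$ for all cycles form one matrix product over $\mathbb C[t]/(t^L)$ with at most $n$ columns, plus one scalar product per cycle. The level of the recursion with blocks of size $h$ costs $\tilde O((n/h)^2h^\omega L)\le\tilde O(n^\omega L)$. ∎

**Lemma 11.** *Let $H$ be an $n\times n$ upper Hessenberg matrix over $\mathbb C[t]$ of degree below $L$, with nonzero subdiagonal. Let integral shifts $z$ be given modulo $t^L$ as cycles of total length $n$. In $\tilde O(n^\omega L)$ operations one can find, for each shift, a scalar $\beta$ and a vector $x$ with $\|x\|=1$ and $x_n$ a power of $s$, such that*
$$(z-H-E)x=\beta e_1,\qquad \chi_{H+E}(z)\,x_n=\beta\prod_{i<n}(H+E)_{i+1,i}\tag{2}$$
*for some upper Hessenberg $E$ with $\|E\|\le\eta$. The matrix $E$ depends on $z$ and is not computed.*

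*Proof.* Delete the first row of $z-H$. The first $n-1$ columns of what remains have the form $M+zJ$. Let $-b$ be the last column. Apply Lemma 10 and put $x=(y,\alpha)$.

The residual in row $i+1$ of $(z-H)x$ is at most $\eta\max_{j\ge i}|x_j|$. It can be absorbed into one entry $E_{i+1,j}$ with $j\ge i$. Let $\beta$ be the first entry of $(z-H)x$ modulo $t^L$, and absorb its truncation error into the first row of $E$. This proves the first identity. Multiplying it by the last row of $\operatorname{adj}(z-H-E)$ gives the second. ∎

## 6 Roots of a Polynomial over Power Series

We need a root finder whose cost does not depend on the discriminant. The method is the Newton–Puiseux algorithm with a center chosen so that every subproblem has at most half the degree. A polynomial over $\mathbb C[[t]]$ is *primitive* if it is not divisible by $t$.

**Algorithm 12** (Roots to order $K$).

- Given: a monic $p\in\mathbb C[[t]][x]$ of degree $m$, modulo $t^{mK}$.
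- Compute: cycles that list its roots modulo $t^K$, with multiplicities, in $\tilde O(m^2K)$ operations. The squared degrees of the oracle calls sum to at most $2m^2$.

If $m=1$, read off the root. Otherwise proceed as follows.

- **Step 1.** Put $p_0=p$. For $0\le\ell<K$, let $c_\ell$ be the root of $p_\ell\bmod t$ of multiplicity greater than $m/2$, or $0$ if there is none. Let $p_{\ell+1}$ be $p_\ell(c_\ell+tx)$ divided by the power of $t$ that makes it primitive. Put $c=\sum_{\ell<K}c_\ell t^\ell$.
- **Step 2.** Use the Newton polygon of $p(c+x)$ to count the roots $\lambda$ for each value $|\lambda-c|=2^{-r}$ with $r<K$. Return all other roots as $c$.
- **Step 3.** Suppose that $k$ roots have $r=a/b$, in lowest terms. Put $t=s^b$, and let $g(s,x)$ be $p(c+s^ax)$ made primitive over $\mathbb C[[s]]$. Find the nonzero roots of $g\bmod s$. Choose one root $\xi_i$, of multiplicity $m_i$, from each orbit under the $b$-th roots of unity.
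- **Step 4.** Lift the monic factors $g_i\equiv(x-\xi_i)^{m_i}\pmod s$ of $g$ to order $s^{kK}$. Recursively find their roots to order $s^{bK}$. For each cycle $y$ of length $e$, return $c+s^ay$ as a cycle of length $be$.

*Proof.* By Lemma 4 we may treat the truncated $p$ as exact. The roots of $g_i$ correspond to the roots of $p$ that begin with $c+\xi_it^r$. Conjugation gives the roots that belong to the other members of the orbit of $\xi_i$. Thus $b\sum_im_i=k$, and every root is listed with its multiplicity. The recursive calls need $g_i$ to order $m_ibK\le kK$, which is available.

We claim that $m_i\le m/2$. If $b\ge2$, this follows from $bm_i\le m$. If $b=1$, then $m_i$ is the multiplicity of $c_r+\xi_i$ in $p_r\bmod t$. Since $\xi_i\ne0$, the choice of $c_r$ gives the claim.

In Step 1, each division removes at most $t^m$. Hence $h$ consecutive coefficients of $c$, starting with $c_\ell$, depend only on $p_\ell\bmod t^{mh}$. Compute the first half of them recursively. Then perform one Taylor shift and rescaling, at cost $\tilde O(m^2h)$, and compute the second half recursively. A single coefficient is found by square-free decomposition. Step 1 thus costs $\tilde O(m^2K)$.

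The polynomial $p(c+x)\bmod t^{2mK}$ determines the data of Step 2 and every $g\bmod s^{kK}$. The latter has $O(mkK)$ coefficients. Multifactor Hensel lifting [9, §15.5] finds all its factors $g_i$ in $\tilde O(mkK)$ operations. To make the leading coefficient a unit, first pass to $x^mg(s,\xi+1/x)$ with $g(0,\xi)\ne0$, and transform the factors back afterwards. Since the numbers $k$ sum to at most $m$, the work outside the recursive calls is $\tilde O(m^2K)$.

Summing over all recursive calls gives
$$\sum m_i^2\,bK\le\frac m2\sum m_i\,bK\le\frac12m^2K.$$
The costs of successive levels therefore decrease geometrically. The same holds for the oracle calls, which at the top level have degrees $k$ with $\sum k^2\le m^2$. ∎

## 7 Eigenvalue Decomposition of Arbitrary Matrices

### 7.1 Push Forward

**Algorithm 13** (Push forward of the eigenvalue decomposition).

- Given: a $D$-regular $n\times n$ matrix $B$ over $\mathbb C[t]$ of degree at most $D$, and $K>D$.
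- Compute: its eigenvalues and eigenvectors of norm one, modulo $t^K$.

If $n=1$, return $B$ and $1$. Otherwise put $K'=K+3D$ and $L=K'+9(D+2)$.

- **Step 1.** Compute $H\equiv U^{-1}BU\pmod{t^L}$ by Algorithm 9. Let $H_1,H_2$ be its diagonal blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.
- **Step 2.** Put $B_i=(H_i\bmod t^{D+1})+t^{D+1}W_i$ with fresh random $W_i$. Call the algorithm on $B_1$ and $B_2$ with $(D+1,D+2)$ in place of $(D,K)$.
- **Step 3.** Truncate the returned eigenvalues modulo $t^{D+2}$, and add $t^{D+2}$ to those of $B_2$. Call the results $\nu_1,\dots,\nu_n$, and put $q(x)=\prod_j(x-\nu_j)$.
- **Step 4.** Apply Lemma 11 at each $\nu_j$, and put $c_j=(\beta/x_n)\prod_{i<n}H_{i+1,i}$.
- **Step 5.** Using Lemma 8, form
$$w_j=\frac{c_j}{q'(\nu_j)}\bmod t^L,\qquad p(x)=q(x)+\sum_jw_j\frac{q(x)}{x-\nu_j}.$$
- **Step 6.** Compute the roots $z_j$ of $p$ modulo $t^{K'}$ by Algorithm 12.
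- **Step 7.** Apply Lemma 11 at each $z_j$ to obtain a vector $x^{(j)}$. Return the pairs $(z_j,Ux^{(j)})$.

*Proof.* We show that the result is correct if $B_1$ and $B_2$ are $(D+1)$-regular and the recursive calls succeed. Put $\tau=2^{-D-2}$, $\eta=2^{-L}$ and $\chi=\chi_B$. Let $\lambda_i$ be the eigenvalues of $B$.

Regard $U$ as a polynomial matrix and put $H'=U^{-1}BU$ exactly. Then $\|H-H'\|\le\eta$, and both matrices are $D$-regular. By Lemma 7(e), Lemma 11 applies to $H$.

**1. The nodes are separated.** Two nodes from the same block are at least $2^{-D-1}$ apart by Lemma 7(a). The difference of two nodes from different blocks contains the term $\pm t^{D+2}$. So all nodes are at least $\tau$ apart. Each lies within $\tau$ of the corresponding eigenvalue of $B_1$ or $B_2$.

**2. The nodes imitate the spectrum.** Define
$$\Pi_\lambda(z)=\prod_i\max(|z-\lambda_i|,\tau),\qquad \Pi_\nu(z)=\prod_j\max(|z-\nu_j|,\tau).$$
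The central estimate is
$$\tau^3\le\frac{\Pi_\lambda(z)}{\Pi_\nu(z)}\le\tau^{-5}\qquad\text{for all }z\in\mathcal P.\tag{3}$$

To prove it, let $\tilde H$ be $H$ with $H_1,H_2$ replaced by $B_1,B_2$. Since $\|\tilde H-H'\|<\varepsilon$, this matrix is $D$-regular. Its lower left block has exactly one nonzero entry. Deleting that entry gives a block triangular matrix $T$ with $\chi_T=\chi_{B_1}\chi_{B_2}$.

Choose $z'=z+\xi t^{D+2}$, with $\xi\in\mathbb C$, such that $|z'-\mu|=\max(|z-\mu|,\tau)$ for every eigenvalue $\mu$ of $H'$, $\tilde H$, $B_1$ and $B_2$. Only finitely many $\xi$ fail. Then
$$\Pi_\lambda(z)=|\chi_{H'}(z')|,\qquad\Pi_\nu(z)=|\chi_T(z')|.$$

By Lemmas 5(a) and 7(b), the resolvents of $H'$ and $\tilde H$ at $z'$ have norm at most $1/(\varepsilon\tau)\le\tau^{-2}$. Those of $B_1$ and $B_2$ have norm at most $\tau^{-2}$. The block triangular form then bounds the resolvent of $T$ by $\tau^{-4}$.

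Changing one entry of a matrix by an integral amount $h$ multiplies the determinant by $1\pm h$ times an entry of the inverse. Hence, at $z'$,
$$\tau^2\le|\chi_{\tilde H}/\chi_T|\le\tau^{-4}.$$
Lemma 7(d), applied once to $H'$ and once to $\tilde H$, gives
$$\tau\le|\chi_{H'}/\chi_{\tilde H}|\le\tau^{-1}.$$
The product of these two estimates is (3).

**3. The weights are accurate.** Let $P_i$ be the spectral projectors of $H'$. From $\operatorname{adj}(z-H')=\sum_iP_i\prod_{k\ne i}(z-\lambda_k)$ we get
$$\|\operatorname{adj}(z-H')\|\le\tau^{-2}\Pi_\lambda(z).$$
Let $E$ be the matrix of Lemma 11 at $\nu_j$. By Lemma 7(d),
$$|\chi_{H+E}(\nu_j)-\chi(\nu_j)|\le\eta\tau^{-2}\Pi_\lambda(\nu_j).$$
In particular $|\chi_{H+E}(\nu_j)|\le\Pi_\lambda(\nu_j)$. By (2) and Lemma 7(e), we have $c_j=\chi_{H+E}(\nu_j)(1+\theta)$ with $|\theta|\le\eta/\varepsilon$. Therefore
$$|c_j-\chi(\nu_j)|\le\eta\tau^{-2}\Pi_\lambda(\nu_j).$$

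Put $w_j^*=\chi(\nu_j)/q'(\nu_j)$. Part 1 gives $|q'(\nu_j)|=\Pi_\nu(\nu_j)/\tau$. With (3) we obtain
$$|w_j-w_j^*|\le\eta\tau^{-6},\qquad |w_j|\le\tau^{-4}.\tag{4}$$

**4. The eigenvalues are accurate.** Lagrange interpolation gives
$$p(x)-\chi(x)=\sum_j(w_j-w_j^*)\prod_{k\ne j}(x-\nu_k).$$
At $x=\lambda_i$, each product is at most
$$\Pi_\nu(\lambda_i)/\tau\le\tau^{-3}\,\Pi_\lambda(\lambda_i)/\tau=\tau^{-3}|\chi'(\lambda_i)|.$$
Partial fractions and (4) now give
$$\frac{p(z)}{\chi(z)}=1+\sum_i\frac{u_i}{z-\lambda_i},\qquad |u_i|\le\eta\tau^{-9}=2^{-K'}.$$
By Lemma 4, the roots of $p$ agree with the $\lambda_i$ modulo $t^{K'}$. They are integral, so $p\in\mathbb C[t,x]$ and Step 6 applies. Number the roots so that $z_j\equiv\lambda_j\pmod{t^{K'}}$.

**5. The eigenvectors are accurate.** Write $x=x^{(j)}$. By (2), $(z_j-H')x=\beta e_1+E'x$ with $\|E'\|\le\eta$. Multiply by a left eigenvector $y$ of $H'$ for $\lambda_j$ of norm one. This gives $|\beta y_1|\le2^{-K'}$. By Lemma 7(c),
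$$\|(z_j-H')x\|\le2^{-K'+D}.$$
Lemma 5(b) with $\kappa=\gamma=D$ yields $\|x-P_jx\|\le2^{-K}$. So $UP_jx$ is an eigenvector of $B$ of norm one, and it agrees with $Ux$ modulo $t^K$. ∎

*Proof of Theorem 1.* Run Algorithm 13 on $B$. By Lemma 6, a randomized matrix of size $n$ fails to be regular with probability at most $\frac32n(n-1)/|S|$, conditionally on all earlier choices. By induction, the sum of $n(n-1)$ over the recursion tree is at most $2N(N-1)$. The failure probability is therefore at most $3N^2/|S|$. The assertions about the spectrum of $B$ are Lemma 7(a) and (b).

In each call, $L=O(K)$. Steps 1, 4 and 7 cost $\tilde O(n^\omega K)$. By (4), each $w_j$ has exponents in $[-4(D+2),L)$, so only leading terms in a range of $O(K)$ exponents enter the division in Step 5. Lemma 8 applies after multiplying the weights by $t^{4(D+2)}$. Steps 3, 5 and 6 thus cost $\tilde O(n^2K)$.

At depth $\ell\ge1$ there are at most $2^\ell$ calls, of size at most $\lceil N/2^\ell\rceil$ and order $O(D+\ell)$. The depth is $O(\log N)$, so the total is $\tilde O(N^\omega K)$. The bound on the oracle calls follows from Algorithm 12, because the squared sizes in the tree sum to $O(N^2)$. ∎

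### 7.2 Consequences for the Given Matrix

A cycle of vectors can be written as $\sum_{a<e}x_a(t)s^a$. Collect the columns $x_a$ of all cycles in a matrix $X$ over $\mathbb C[t]$. The computed eigenvector matrix is then
$$V=XZ,$$
where $Z$ is block diagonal with blocks $(Z_e)_{aj}=(\zeta_e^jt^{1/e})^a$.

Row $j$ of the inverse of an exact eigenvector matrix with columns of norm one has the same norm as the $j$-th projector. Since the computed $V$ differs from such a matrix by less than $\varepsilon$, we have $\|V^{-1}\|\le1/\varepsilon$. It follows that $\|X^{-1}\|=\|ZV^{-1}\|\le1/\varepsilon$.

*Proof of Corollary 2.* For (a) and (b), apply Theorem 1 with $K=2D$.

(a) The first claim follows from $\chi_A\equiv\chi_B\pmod{t^D}$ and Lemma 4. The others follow from Lemma 5, because $\|A-B\|\le\varepsilon$ and every computed pair satisfies $\|(z-A)x\|\le\varepsilon$.

(b) Let $\Lambda$ hold the computed eigenvalues. The matrix $F=Z\Lambda Z^{-1}$ is block diagonal over $\mathbb C[t]$. Each block represents multiplication by an eigenvalue cycle in the basis $1,s,\dots,s^{e-1}$. The members of a cycle are distinct and conjugate, so the block has an irreducible characteristic polynomial.

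Comparing powers of $s$ in $BV\equiv V\Lambda$ gives $BX\equiv XF\pmod{t^{2D}}$. Compute a unimodular $G$ and an upper triangular $R$ with $GX\equiv R\pmod{t^{2D}}$. Then $\|R^{-1}\|\le1/\varepsilon$, and hence
$$GAG^{-1}\equiv GBG^{-1}\equiv RFR^{-1}\pmod{t^D}.$$
The last matrix is block upper triangular, and its diagonal blocks are similar to those of $F$. Take $U=G^{-1}$.

(c) Put $B_0=(A\bmod t^D)+t^DW_0$ with $W_0$ random and symmetric. Apply Lemma 6 to the discriminant on symmetric matrices. Except with probability at most $N^2/|S|$, no symmetric change of norm below $\varepsilon$ gives $B_0$ a multiple eigenvalue.

By Rellich's theorem [12, Ch. II, §6], a real symmetric matrix polynomial has a decomposition $B_0=Q\Lambda Q^T$ over $\mathbb R[[t]]$, with $Q$ orthogonal and $\Lambda$ diagonal. So the projectors of $B_0$ have norm one. Its eigenvalues are at least $\varepsilon$ apart, since otherwise a small change of $\Lambda$ would merge two of them.

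Apply (a) to $B_0$ with $2D+1$ coefficients, $\kappa=0$ and $\gamma=D$. All cycles have length one, because conjugate approximations would approximate the same eigenvalue in $\mathbb R[[t]]$. Each computed vector $x$ is congruent modulo $t^D$ to a unit multiple of a column of $Q$. Thus $x/\sqrt{x^Tx}$ is that column, up to sign, modulo $t^D$. This gives the defining equations, since $A\equiv B_0\pmod{t^D}$. The claim about the eigenvalues of $A$ is Lemma 5(a) with $M=B_0$. ∎

### 7.3 Pullback

A direct evaluation of (1) would need a common denominator for all exponents, which can be very large. We treat each pair of cycles separately.

**Algorithm 14** (Pullback of the eigenvalue decomposition).

- Given: the data of Theorem 3.
- Compute: $\bar M\bmod t^K$, working at order $K+O(D)$.

The steps are as follows.

- **Step 1.** Write $V=XZ$ and $\bar V=\bar XZ$. Compute $C=X^T\bar X$ and $X^{-1}$.
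- **Step 2.** For each pair of cycles, compute the corresponding block of
$$Y=Z^{-T}\bigl(\bar\Lambda+\Theta\circ(Z^TCZ)\bigr)Z^{-1}.$$
- **Step 3.** Return $X^{-T}Y(ZZ^T)X^T$.

*Proof of Theorem 3.* Substitution shows that Step 3 is formula (1). We have $\|V^{-1}\|,\|\Theta\|\le1/\varepsilon$. Errors of size $2^{-K-3D}$ in the data therefore change (1) by at most $2^{-K}$. All factors in Steps 1–3 have norm $O(1/\varepsilon)$, so a working order $L=K+O(D)$ suffices. Put $\eta=2^{-L}$.

To invert $X$, triangularize it as $GX\equiv R\pmod{t^L}$. Apply Lemma 10 to $R$, with $z=0$ and the columns $b$ of $G$ as right sides. From $\|R^{-1}\|\le1/\varepsilon$ and $\max(\|y\|,|\alpha|)=1$ we get $|\alpha|\ge\varepsilon$. Hence $y/\alpha$ is within $\eta/\varepsilon^2$ of the corresponding column of $X^{-1}$.

For Step 2, consider cycles of lengths $e,e'$. Put $d=\gcd(e,e')$ and $\ell=ee'/d$. Let $C'$ be an $e\times e'$ matrix over $\mathbb C((t))$. Conjugation maps entry $(i,j)$ of $Z_e^TC'Z_{e'}$ to entry $(i+1,j+1)$, with indices taken cyclically. The corresponding blocks of $\Theta$ and $\bar\Lambda$ have the same symmetry. So each of these blocks is determined by its entries $(0,j)$, $0\le j<d$, which are series in $t^{1/\ell}$. For $Z_e^TC'Z_{e'}$ they are
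$$\sum_{a<e,\;b<e'}C'_{ab}(t)\,\zeta_{e'}^{jb}\,t^{a/e+b/e'}.$$

For a fixed exponent of $t$, exactly $d$ pairs $(a,b)$ contribute, and their indices $b$ form a coset of the multiples of $e'/d$. The map from $C'$ to the $d$ entries is therefore a Fourier transform of length $d$ for each exponent, up to scaling. This map, its inverse, and the entrywise product with $\Theta$ each cost $\tilde O(d\ell K)=\tilde O(ee'K)$. Summing over all pairs of cycles gives $\tilde O(N^2K)$, and shows that $Y$ has entries in $\mathbb C((t))$.

Finally, $(Z_eZ_e^T)_{ab}$ equals $e$ for $a=b=0$, equals $et$ for $a+b=e$, and is zero otherwise. Step 3 thus consists of a constant number of matrix products over $\mathbb C((t))$. ∎

## 8 Runtime Comparison

The following bounds are for $K=O(D)$ and fast polynomial arithmetic.

| Method | Hypothesis | Output | Operations |
|---|---|---|---|
| Newton–Hensel lifting [20] | symmetric, $A(0)$ has simple eigenvalues | eigenvalues, eigenvectors | $\tilde O(N^\omega D)$ |
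| Characteristic polynomial [11], then [15] | none, when applied to $B$ | eigenvalues | $\tilde O(N^3D)$ |
| Theorems 1 and 3 | none, when applied to $B$ | eigenvalues, eigenvectors, pullback | $\tilde O(N^\omega D)$ |

The last bound cannot be improved by more than logarithmic factors without improving the multiplication of matrix polynomials.

**Proposition 15.** *The product of two $N\times N$ matrices modulo $t^D$ can be obtained from one instance of the task in Theorem 1, of size $3N$, with $\tilde O(N^2D)$ further operations.*

*Proof.* For factors $X,Y$, take
$$A=\begin{pmatrix}0&X&0\\0&I&Y\\0&0&\operatorname{diag}(2,\dots,N+1)\end{pmatrix}.$$
This matrix is diagonalizable with integral projectors. Its eigenvalue $j+1$ is simple and has distance one from the others. The corresponding eigenvector is
$$\Bigl(\frac{XYe_j}{j(j+1)},\ \frac{Ye_j}{j},\ e_j\Bigr).$$
By Lemma 5, the output contains a unit multiple of this vector modulo $t^D$. Dividing by coordinate $2N+j$ recovers column $j$ of $XY$. ∎

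## 9 Example: The Objective Function of Optimum Experimental Design

The objective function in [20] is the largest eigenvalue $\Phi$ of a covariance matrix $C=(J^TJ)^{-1}$, where $J$ now denotes a Jacobian of full column rank. Minimizing $\Phi$ tends to make the largest eigenvalues coincide, and the push forward of [20] then no longer applies.

Let $C(t)\bmod t^D$ be the Taylor expansion along an analytic curve of designs. Corollary 2(c) computes $\Lambda\bmod t^D$ in $\tilde O(N^\omega D)$ operations, whatever the multiplicities and however many orders it takes the eigenvalues to separate. For small $t>0$, analytic functions are ordered lexicographically by their Taylor coefficients. The lexicographically largest entry of $\Lambda$ is therefore the one-sided Taylor expansion of $\Phi$ modulo $t^D$.

## References

1. M. Akian, R. Bapat, S. Gaubert. Min-plus methods in eigenvalue perturbation theory and generalised Lidskii–Vishik–Ljusternik theorem. arXiv:math/0402090.
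2. E. Anderson. Robust triangular solves for use in condition estimation. LAPACK Working Note 36, 1991.
3. J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.* 23, 2023.
4. D. A. Bini, L. Robol. Solving secular and polynomial equations: a multiprecision algorithm. *J. Comput. Appl. Math.* 272, 2014.
5. X. Caruso, D. Roe, T. Vaccon. Characteristic polynomials of $p$-adic matrices. arXiv:1702.01653.
6. M. J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614.
7. J. J. M. Cuppen. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.* 36, 1981.
8. J. J. Dongarra, M. Sidani. A parallel algorithm for the nonsymmetric eigenvalue problem. *SIAM J. Sci. Comput.* 14, 1993.
9. J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.
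10. M. B. Giles. An extended collection of matrix derivative results for forward and reverse mode algorithmic differentiation. Oxford University Computing Laboratory report, 2008.
11. E. Kaltofen, G. Villard. On the complexity of computing determinants. *Comput. Complexity* 13, 2004.
12. T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
13. A. Kulkarni, T. Vaccon. Super-linear convergence in the $p$-adic QR-algorithm. arXiv:2009.00129.
14. V. Neiger, J. Rosenkilde, É. Schost. Fast computation of the roots of polynomials over the ring of power series. arXiv:1705.10658.
15. A. Poteaux, M. Weimann. Computing Puiseux series: a fast divide and conquer algorithm. arXiv:1708.09067.
16. A. Schönhage. Unitäre Transformationen großer Matrizen. *Numer. Math.* 20, 1973.
17. H. R. Schwarz. Tridiagonalization of a symmetric band matrix. *Numer. Math.* 12, 1968.
18. S. Toledo. Locality of reference in LU decomposition with partial pivoting. *SIAM J. Matrix Anal. Appl.* 18, 1997.
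19. G. Villard. On computing the determinant over a ring. arXiv:2611.07786.
20. S. F. Walter, L. Lehmann. Algorithmic differentiation of linear algebra functions with application in optimum experimental design (extended version). arXiv:1001.1654.
21. S. F. Walter, L. Lehmann, R. Lamour. Higher-order derivatives of the QR and of the real symmetric eigenvalue decomposition in forward and reverse mode algorithmic differentiation. arXiv:1009.6112.
22. A. Welters. On explicit recursive formulas in the spectral perturbation analysis of a Jordan block. arXiv:0905.4051.
23. J. H. Wilkinson. *The Algebraic Eigenvalue Problem*. Oxford University Press, 1965.
24. J. H. Wilkinson. Note on matrices with a very ill-conditioned eigenproblem. *Numer. Math.* 19, 1972.
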